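\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\rd}{\mathrm d}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\sfR}{\mathsf R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}

\title{Short Proofs for Markov Chain Monte Carlo with Diffusion Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain can cross between distant modes by adding noise to its state and then removing it. Chen, Liu and Yang turned this idea into an exact sampler, MAD-Path. They bounded the spectral gap of its ideal version for mixture targets and determined how its log acceptance ratio depends on the step size and the score error. We give simpler proofs of these theorems, with the same hypotheses, constants and error terms. For the acceptance ratio, one integral identity and one parity argument replace eight explicit third-order expansions. For the spectral gap, the Markov chain on mixture labels is replaced by the fact that pairwise intersecting intervals have a common point.
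\end{abstract}

\tableofcontents

\section{Introduction}

Markov chain Monte Carlo methods with local proposals can remain for a long time in one mode of their target. One way to escape is to move through a sequence of flatter distributions and return, as in tempered transitions \citep{neal}. \citet{cly} take this sequence to be the marginals of a noising diffusion. Their Metropolis-adjusted diffusion path (MAD-Path) sampler runs an Euler scheme forward, runs another backward with an estimated score, and accepts or rejects the whole trajectory.

Their analysis consists of five theorems, none of which is singled out as the main one. Our principal target is their Theorem~4.1, which gives the mean and variance of the log acceptance ratio. It underlies their tuning rule and has by far the longest proof. We also simplify the proofs of the score-error theorem (their Theorem~4.2) and the spectral-gap theorem for mixtures (their Theorem~2.5). The remaining two, on a single Poincar\'e component and on reversibility, already have short proofs. We include them and claim no simplification there.

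The original acceptance analysis takes about twelve pages. Much of it expands a Gaussian density ratio and a log-density increment to order $h^{3/2}$ in the step size $h$. Both are expanded for the forward pass and for the backward pass, first with the exact score and then with the estimated one. None of these eight expansions is needed. Up to $O(h^2)$, the contribution of a step is a quadratic form in the increment plus $h$ times a smooth function. The mean of any such expression is even in $\sqrt h$, whichever drift produced the step and in whichever direction it was taken.

The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:gap} treats the spectral gap. For each test function we find one centering constant that works for all mixture components. This removes the lifted chain, the label chain, its Dirichlet form and the weighted overlap integrals.
\item Section~\ref{sec:alg} recalls the sampler and its path-reversal symmetry.
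\item Section~\ref{sec:acc} treats the acceptance ratio. Both theorems follow from the same one-step identity and a single short lemma. As a by-product, the discretization theorem holds without its strong-convergence hypothesis. Section~\ref{sec:disc} closes with a brief discussion.
\end{itemize}
No result of \citet{cly} is assumed. The steps that we retain from their arguments are attributed and proved again.

\section{Spectral gap of the ideal transition}\label{sec:gap}

Let $p$ be the target on $\R^d$. Fix a horizon $T>0$, and put $\alpha=e^{-T}$ and $\eta=(1-\alpha)/\alpha$. After division by $\sqrt\alpha$, the Ornstein--Uhlenbeck process started from $X\sim p$ has time-$T$ value
\[
Z=X+\sqrt\eta\,\xi,\qquad \xi\sim\N(0,I_d)\text{ independent of }X.
\]
The ideal kernel $P$ draws $Z$ given $X$ and then redraws $X$ given $Z$. It is the proximal sampler of \citet{lee}.

On centered square-integrable functions, $P=KK^*$, where $K\psi=\E[\psi(Z)\mid X]$. The norm $\|K\|$ is the maximal correlation of $X$ and $Z$. The law of total variance then gives the classical formula \citep{lwk}
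\begin{equation}\label{eq:gap}
\Gap(P)=1-\|K\|^2=\inf_\psi\frac{\E\Var(\psi(Z)\mid X)}{\Var\psi(Z)},
\end{equation}
where $\psi(Z)$ ranges over variables of finite positive variance.

\begin{thm}[Mixtures of Poincar\'e components; {\citealp[Theorems 2.3 and 2.5]{cly}}]\label{thm:gap}
Let $p=\sum_c w_cp_c$ be a finite mixture. Suppose that $\Var_{p_c}(m)\le \CP\int\|\nabla m\|^2\,\rd p_c$ for every $c$ and every smooth $m$, and let $W=\max_{c,c'}W_2(p_c,p_{c'})$. Then
\[
\Gap(P)\ \ge\ e^{-W^2/(4\eta)}\frac{\eta}{\eta+\CP}
=\exp\Big\{-\frac{\alpha W^2}{4(1-\alpha)}\Big\}\frac{1-\alpha}{1-\alpha+\alpha\CP}.
\]
Equality holds for a single component $\N(\mu,\Sigma)$, with $W=0$ and $\CP=\lambda_{\max}(\Sigma)$.
\end{thm}

Appendix~\ref{app:gap} contains the proof. The step within a component is that of \citet{cly}. Between components, we attach to each one an interval around its mean of $\psi(Z)$. Any two of these intervals meet, so all of them share a point. This point does not depend on the weights, which explains why the bound does not either.

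\begin{rmk}[Earlier bounds between components]
\citet[Corollary 14 and Proposition 17]{qin} extends the decomposition of \citet{cly} to general data-augmentation chains, again through a chain on the labels. The between-component inequality can also be deduced from the reduction to binary inputs of \citet{op} together with \citet[Theorem 21]{pw}. That two of our intervals meet is a version of the Hellinger bound of \citet{nishiyama}. We prove it with the covariance argument of \citet{cr}, and pass from pairs to all components by the one-dimensional case of Helly's theorem.
\end{rmk}

\section{Metropolis adjustment on path space}\label{sec:alg}

Now let $p$ be a density, and consider
\[
\rd X_t=f_t(X_t)\,\rd t+g_t\,\rd B_t,\qquad X_0\sim p,\quad t\in[0,T].
\]
Write $p_t$ for the density of $X_t$, $L_t=\log p_t$ and $s_t=\nabla L_t$. Given an estimated score $s_t+\delta_t$, the exact and estimated backward drifts are
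\[
b_t=-f_t+g_t^2s_t,\qquad \widehat b_t=b_t+g_t^2\delta_t.
\]
Let $h=T/N$ and $t_k=kh$. From the current state $x_0$, MAD-Path generates
\begin{align*}
x_{k+1}&=x_k+hf_{t_k}(x_k)+g_{t_k}\sqrt h\,\varepsilon_k, && k=0,\dots,N-1,\\
y_k&=y_{k+1}+h\widehat b_{t_k}(y_{k+1})+g_{t_k}\sqrt h\,\zeta_k, && k=N-1,\dots,0,
\end{align*}
with $y_N=x_N$ and independent standard Gaussian innovations. Denote the two Gaussian transition densities by $p_k^{\to}$ and $p_k^{\gets}$. When $x_0\sim p$, the trajectory
$z=(z_0,\dots,z_{2N}):=(x_0,\dots,x_N,y_{N-1},\dots,y_0)$ has density
\[
\Pi(z)=p(x_0)\prod_{k=0}^{N-1}p_k^{\to}(x_{k+1}\mid x_k)\,p_k^{\gets}(y_k\mid y_{k+1}).
\]
Let $\sfR z=(z_{2N},\dots,z_0)$. The sampler moves to $y_0$ with probability $1\wedge e^{\Delta_h}$, where
\[
\Delta_h=\log\frac{\Pi(\sfR z)}{\Pi(z)},
\]
and otherwise stays at $x_0$.

\begin{thm}[Reversibility; {\citealp[Theorem 3.1]{cly}}]
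For any step size and any estimated score, this transition is $p$-reversible.
\end{thm}
\begin{proof}
Accepted trajectories are distributed according to the measure $(\Pi(z)\wedge\Pi(\sfR z))\,\rd z$. It is invariant under $\sfR$, which exchanges $x_0$ and $y_0$. Their contribution to the joint law of the current and next states is therefore symmetric. Rejected trajectories contribute a measure on the diagonal.
\end{proof}

This is the standard argument of \citet{tierney}. See also \citet{ober}, who treats general targets and studies mixing through Dobrushin contraction.

\section{Analysis of the log acceptance ratio}\label{sec:acc}

Throughout, $x_0\sim p$. Let $\widehat Y$ be the diffusion that runs backward from $\widehat Y_T=X_T$ with drift $\widehat b$ and coefficient $g$, driven by an independent Brownian motion. When $\delta=0$ we call it $Y$. This is the time reversal of $X$, so $Y_t\sim p_t$ \citep{anderson}. We write $\chi\in C^{r,s}$ if the derivatives $\partial_t^i\nabla^j\chi$ with $i\le r$ and $j\le s$ are continuous and bounded by a polynomial in $\|x\|$ that does not depend on $t$. The two assumptions below are those of \citet{cly}.

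\subsection{Discretization error}

\begin{assumption}[Exact dynamics]\label{as:1}
The densities $p_t$ are positive and solve the Fokker--Planck equation, and $\nabla f_t$ is symmetric. Moreover, with $\delta=0$ and for all small $h$:
\begin{enumerate}
\item[(i)] $g\in C^1([0,T])$ is bounded away from zero;
\item[(ii)] $f\in C^{1,3}$ and $L\in C^{2,4}$;
\item[(iii)] the equations for $X$ and $Y$ have unique solutions, and each moment of $X_t,Y_t,x_k,y_k$ is bounded uniformly in $t,k,h$;
\item[(iv)] under the coupling by Brownian increments, $\|x_k-X_{t_k}\|_{L^q}+\|y_k-Y_{t_k}\|_{L^q}=O(h^{1/2})$ uniformly in $k$, for each $q\ge2$.
\end{enumerate}
\end{assumption}

In terms of the velocity $v_t=f_t-\frac12g_t^2s_t$, the Fokker--Planck equation is $\partial_tp_t=-\nabla\cdot(p_tv_t)$. Dividing by $p_t$ gives
\begin{equation}\label{eq:fp}
\partial_tL_t+s_t\cdot v_t=-\tr A_t,\qquad A_t:=\nabla v_t=\nabla f_t-\tfrac12g_t^2\nabla s_t.
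\end{equation}
Define
\[
\mathcal D(T)=4\int_0^T\E\|A_t(X_t)\|_{\mathrm F}^2\,\rd t.
\]

\begin{thm}[Exact score; {\citealp[Theorem 4.1]{cly}}]\label{thm:exact}
Let $\delta=0$. Under Assumption~\ref{as:1}, as $h\to0$,
\[
\E\Delta_h=-\frac h2\mathcal D(T)+O(h^{3/2}),\qquad
\Var\Delta_h=h\mathcal D(T)+O(h^{3/2}).
\]
\end{thm}

We prove this in Appendix~\ref{app:exact}. The telescoping of $\Delta_h$ and the use of a leading martingale come from \citet{cly}. Their local expansions are replaced by identity~\eqref{eq:step} and Lemma~\ref{lem:parity}. The lemma rests on the vanishing of odd Gaussian moments, a familiar device in weak-error analysis \citep{kp}. Related path-density ratios for Euler schemes are studied by \citet{kpr}.

To pass from the second moment to the mean, we use the exact relation $\E\Delta_h=-\E[\Delta_h\tanh(\Delta_h/2)]$ in place of two expansions of $e^{\Delta_h}$. This relation is known from fluctuation theorems \citep{mk}, and \citet{beskos} use a similar symmetrization for Hamiltonian Monte Carlo.

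\subsection{Score-estimation error}

\begin{assumption}[Estimated dynamics]\label{as:2}
The error $\delta$ belongs to $C^{1,3}$. Conditions (iii) and (iv) hold for $\widehat Y$ and its Euler scheme $(y_k)$. The schemes $(x_k)$ and $(y_k)$ have weak order one, uniformly in $k$.
\end{assumption}

Weak order one means that $\E\chi_{t_k}(x_k)-\E\chi_{t_k}(X_{t_k})=O(h)$ for test functions $\chi$, and likewise for $y_k$ and $\widehat Y_{t_k}$. We apply it to the same functions as \citet{cly}: to $\|\delta\|^2$ for both schemes, and to $\nabla\cdot\delta+s\cdot\delta$ for the forward scheme. Define
\[
\mathcal E_{\mathrm{score}}(\delta,T)=\frac12\int_0^Tg_t^2\Big\{\E\|\delta_t(X_t)\|^2+\E\|\delta_t(\widehat Y_t)\|^2\Big\}\,\rd t.
\]

\begin{thm}[Estimated score; {\citealp[Theorem 4.2]{cly}}]\label{thm:score}
Under Assumptions~\ref{as:1} and~\ref{as:2}, as $h\to0$,
\[
\E\Delta_h=-\mathcal E_{\mathrm{score}}(\delta,T)+O(h),\qquad
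\E[1\wedge e^{\Delta_h}]\ge\tfrac12\exp\{-\mathcal E_{\mathrm{score}}(\delta,T)+O(h)\}.
\]
\end{thm}

See Appendix~\ref{app:score} for the proof. Lemma~\ref{lem:parity} allows any drift, so the exact-score ratio still has mean $O(h)$ on a trajectory generated with the estimated score. Only an explicit Gaussian shift remains to be averaged. The final integration by parts and the use of Jensen's inequality follow \citet{cly}.

\section{Discussion}\label{sec:disc}

Both simplifications come from making the key estimate independent of something the original argument tracked: the mixture weights in Section~\ref{sec:gap}, and the drift and direction of a step in Section~\ref{sec:acc}. Two limitations of the original results remain. The gap bound depends only on the most distant pair of components, and label chains are better suited to modes connected through their neighbors \citep{qin}. Also, the error terms in Section~\ref{sec:acc} are for fixed $d$ and $T$. Identity~\eqref{eq:step} is exact in the space variables, so it may be a convenient starting point for bounds with explicit dependence on the dimension.

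\appendix

\section{Proofs for Section~\ref{sec:gap}}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By density, it suffices to take $\psi$ bounded in~\eqref{eq:gap}. Let $\varphi_x$ be the density of $\N(x,\eta I_d)$. Write $m(x),\sigma^2(x)$ for the mean and variance of $\psi$ under $\varphi_x$, and $m_c,\sigma_c^2$ for those under $\int\varphi_x\,p_c(\rd x)$.

\medskip\noindent\textbf{Within a component.}
The function $m$ is smooth, and for a unit vector $u$,
\[
u\cdot\nabla m(x)=\Cov_{\varphi_x}\big(\psi(Z),\,u\cdot(Z-x)/\eta\big).
\]
Hence $\|\nabla m\|^2\le\sigma^2/\eta$ by Cauchy--Schwarz, and the Poincar\'e inequality gives
\begin{equation}\label{eq:within}
\sigma_c^2=\int\sigma^2\,\rd p_c+\Var_{p_c}(m)\le(1+\CP/\eta)\int\sigma^2\,\rd p_c.
\end{equation}

\medskip\noindent\textbf{Between components.}
Put $\kappa=(e^{W^2/(4\eta)}-1)^{1/2}$ and $I_c=[m_c-\kappa\sigma_c,\,m_c+\kappa\sigma_c]$. For an optimal coupling $\Gamma$ of $p_c$ and $p_{c'}$, consider the probability measure
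\[
\nu=\beta^{-1}\sqrt{\varphi_x(z)\varphi_y(z)}\;\Gamma(\rd x,\rd y)\,\rd z,
\qquad
\beta=\int e^{-\|x-y\|^2/(8\eta)}\,\rd\Gamma\ge e^{-W^2/(8\eta)}.
\]
The value of $\beta$ is a Gaussian integral in $z$, and the inequality is Jensen's. Relative to $\varphi_x(z)\,\Gamma(\rd x,\rd y)\,\rd z$, the density $\Lambda=\beta^{-1}\sqrt{\varphi_y/\varphi_x}$ of $\nu$ has variance $\beta^{-2}-1\le\kappa^2$. Therefore
\[
|\E_\nu\psi(z)-m_c|=|\Cov(\psi,\Lambda)|\le\kappa\sigma_c.
\]
Exchanging $x$ and $y$ shows that $\E_\nu\psi(z)$ lies in $I_{c'}$ as well as $I_c$. Since the intervals meet in pairs, their largest left endpoint $\bar m$ lies in all of them. Thus
\[
\Var\psi(Z)\le\E(\psi(Z)-\bar m)^2=\sum_cw_c\big\{\sigma_c^2+(m_c-\bar m)^2\big\}\le e^{W^2/(4\eta)}\sum_cw_c\sigma_c^2.
\]
By~\eqref{eq:within}, the last sum is at most $(1+\CP/\eta)\,\E\Var(\psi(Z)\mid X)$, which proves the bound.

For $p=\N(\mu,\Sigma)$, the Gaussian Poincar\'e inequality holds with $\CP=\lambda_{\max}(\Sigma)$. If $u$ is a top eigenvector of $\Sigma$, then $\psi(z)=u\cdot z$ attains the ratio $\eta/(\eta+\CP)$ in~\eqref{eq:gap}.
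\end{proof}

\section{Proofs for Section~\ref{sec:acc}}

We take $h\le1$, and all error terms are uniform in the step index. Within step $k$, coefficients without a time index are evaluated at $t_k$. We use Burkholder's inequality \citep{burkholder}: martingale differences $D_j$ satisfy $\|\sum_jD_j\|_{L^4}\le C\|(\sum_jD_j^2)^{1/2}\|_{L^4}$ with a universal $C$. With Minkowski's inequality, it gives
\begin{equation}\label{eq:burk}
\Big\|\sum_{j<n}D_j\Big\|_{L^4}\le C\sqrt n\,\max_{j<n}\|D_j\|_{L^4}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $x,x'\in\R^d$, write $u=x'-x$ and set
\[
\ell_k(x,x')=L_{t_{k+1}}(x')-L_{t_k}(x)+\frac{\|u-hf(x)\|^2-\|u+hb(x')\|^2}{2g^2h}.
\]
When $\delta=0$, the fraction is $\log\{p_k^{\gets}(x\mid x')/p_k^{\to}(x'\mid x)\}$. The $L$ terms telescope and $x_N=y_N$, so $\Delta_h$ equals
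\[
S_h:=\sum_{k=0}^{N-1}\big\{\ell_k(x_k,x_{k+1})-\ell_k(y_k,y_{k+1})\big\}.
\]

\medskip\noindent\textbf{One step.}
Expand the squares and substitute $b=-f+g^2s$ in the term linear in $u$:
\begin{align*}
\ell_k(x,x')={}&L(x')-L(x)-u\cdot s(x')+g^{-2}\,u\cdot\big(f(x')-f(x)\big)\\
&+h\Big\{\partial_tL(x')+\frac{\|f(x)\|^2-\|b(x')\|^2}{2g^2}\Big\}+\omega_k(x').
\end{align*}
Here $\omega_k=L_{t_{k+1}}-L_{t_k}-h\,\partial_tL_{t_k}$ is bounded by $h^2$ times a fixed polynomial. Call the expression in braces $G(x,x')$. Taylor's formula with integral remainder, applied to the first line, gives the identity
\begin{equation}\label{eq:step}
\ell_k(x,x')=g^{-2}\,u^\top H(x,x')\,u+hG(x,x')+\omega_k(x'),
\end{equation}
where
\[
H(x,x')=\int_0^1(\nabla f-\theta g^2\nabla s)(x+\theta u)\,\rd\theta.
\]
By (i) and (ii), $H$ and $G$ are $C^2$, with polynomial bounds on the derivatives of order at most two that are uniform in $k$. Since $f+b=g^2s$ and $f-b=2v$, equation~\eqref{eq:fp} gives their diagonal values:
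\begin{equation}\label{eq:diag}
H(x,x)=A(x),\qquad G(x,x)=(\partial_tL+s\cdot v)(x)=-\tr A(x).
\end{equation}

\medskip\noindent\textbf{Summing the steps.}
For $0\le j<2N$, let $\xi_j$ be the innovation that takes $z_j$ to $z_{j+1}$. It is independent of $\mathcal F_j=\sigma(z_0,\dots,z_j)$. This step has time index $k=\min(j,2N-1-j)$, and we put $A^{(j)}=A_{t_k}(z_j)$. Apply Lemma~\ref{lem:parity} below to~\eqref{eq:step}, conditionally on $\mathcal F_j$. Together with~\eqref{eq:diag} and the moment bounds, it gives
\begin{equation}\label{eq:sum}
\begin{gathered}
S_h=M+\sum_{j<2N}r_j,\qquad
M=h\sum_{j<2N}\pm\big(\xi_j^\top A^{(j)}\xi_j-\tr A^{(j)}\big),\\
\|r_j\|_{L^4}=O(h^{3/2}),\qquad \big\|\E[r_j\mid\mathcal F_j]\big\|_{L^4}=O(h^2).
\end{gathered}
\end{equation}
The sign is $+$ for $j<N$ and $-$ otherwise, and $r_j$ absorbs $\omega_k$. The summands of $M$ are martingale differences, as are $r_j-\E[r_j\mid\mathcal F_j]$. By~\eqref{eq:burk},
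\begin{equation}\label{eq:norms}
\|M\|_{L^4}=O(h^{1/2}),\qquad \|S_h-M\|_{L^4}=O(\sqrt N\,h^{3/2}+Nh^2)=O(h).
\end{equation}

\medskip\noindent\textbf{The second moment.}
Let $\chi\in C^{1,2}$. By It\^o's formula and (iii), $t\mapsto\E\chi_t(X_t)$ and $t\mapsto\E\chi_t(Y_t)$ are Lipschitz, so their Riemann sums have error $O(h)$. Moving the time argument of $\chi$ by one step changes each expectation by $O(h)$. Replacing a diffusion by its Euler scheme changes it by $O(h^{1/2})$, by (iv), the mean value theorem and Cauchy--Schwarz. Hence
\begin{equation}\label{eq:riemann}
\begin{aligned}
h\sum_{k<N}\E\chi_{t_k}(x_k)&=\int_0^T\E\chi_t(X_t)\,\rd t+O(h^{1/2}),\\
h\sum_{k<N}\E\chi_{t_k}(y_{k+1})&=\int_0^T\E\chi_t(Y_t)\,\rd t+O(h^{1/2}).
\end{aligned}
\end{equation}
For symmetric $A$ and standard Gaussian $\xi$, we have $\Var(\xi^\top A\xi)=2\|A\|_{\mathrm F}^2$. Taking $\chi=\|A\|_{\mathrm F}^2$ in~\eqref{eq:riemann} and using $Y_t\sim p_t$, we obtain
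\[
\E M^2=2h^2\sum_{j<2N}\E\|A^{(j)}\|_{\mathrm F}^2=h\mathcal D(T)+O(h^{3/2}).
\]
Since $\Delta_h=S_h$, it follows from~\eqref{eq:norms} that $\E\Delta_h^2=h\mathcal D(T)+O(h^{3/2})$ and $\E\Delta_h^4=O(h^2)$.

\medskip\noindent\textbf{The mean.}
The function
\[
\Pi(z)\big(1+\tanh(\Delta_h/2)\big)=\frac{2\,\Pi(z)\,\Pi(\sfR z)}{\Pi(z)+\Pi(\sfR z)}
\]
is invariant under $\sfR$, whereas $\Delta_h$ changes sign. Their product therefore integrates to zero. As $|a\tanh(a/2)-a^2/2|\le a^4/24$ for all real $a$,
\[
\E\Delta_h=-\E[\Delta_h\tanh(\Delta_h/2)]=-\tfrac12\E\Delta_h^2+O(h^2)=-\tfrac h2\mathcal D(T)+O(h^{3/2}).
\]
In particular $(\E\Delta_h)^2=O(h^2)$, which gives the variance.
\end{proof}

\begin{lem}[Parity of an Euler step]\label{lem:parity}
Let $H:\R^{2d}\to\R^{d\times d}$ and $G:\R^{2d}\to\R$ be $C^2$, with polynomially bounded derivatives of order at most two. Fix $w,a\in\R^d$, $g\ne0$ and $0<h\le1$, and let $w'=w+ha+g\sqrt h\,\xi$ with $\xi\sim\N(0,I_d)$. Let $(x,x')$ be either $(w,w')$ or $(w',w)$, and put $u=x'-x$. Then
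\[
g^{-2}\,u^\top H(x,x')\,u+hG(x,x')=h\big\{\xi^\top H(w,w)\,\xi+G(w,w)\big\}+r,
\]
where $\|r\|_{L^4}\le Ch^{3/2}$ and $|\E r|\le Ch^2$. Here $C$ is a polynomial in $\|w\|$ and $\|a\|$ that depends only on $d$, the bounds for $H$ and $G$, and bounds for $|g|$ and $1/|g|$.
\end{lem}
\begin{proof}
Exchanging the two arguments of $H$ and $G$ reduces the second case to the first. For $|\tau|\le1$, set
\[
w_\tau=w+\tau g\xi+\tau^2a,\qquad \xi_\tau=\xi+\tau a/g,\qquad
F(\tau,\xi)=\xi_\tau^\top H(w,w_\tau)\,\xi_\tau+G(w,w_\tau).
\]
Then $r=h\{F(\sqrt h,\xi)-F(0,\xi)\}$. The first two $\tau$-derivatives of $F$ are bounded by a polynomial in $\|w\|,\|a\|,\|\xi\|$, so the mean value theorem gives the $L^4$ bound. Moreover, $F(-\tau,-\xi)=F(\tau,\xi)$. Thus $\tau\mapsto\E F(\tau,\xi)$ is an even $C^2$ function. Its derivative vanishes at zero, which gives the bound on $\E r$.
\end{proof}

\begin{rmk}[Two hypotheses can be dropped]
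Symmetry of $\nabla f$ was used only for the variance of $\xi^\top A\xi$. Without it, Theorem~\ref{thm:exact} holds with $(A+A^\top)/2$ in the definition of $\mathcal D(T)$.

Condition (iv) is also unnecessary for that theorem. Let $\rho_n$ be the density of $z_n$, and let $\pi_n=p_{t_k}$ with $k=\min(n,2N-n)$. The sum $S^{(n)}$ of the first $n$ steps of $S_h$ is the logarithm of a ratio of two path densities. The denominator is the density of $(z_0,\dots,z_n)$, and the numerator has last marginal $\pi_n$. Data processing and~\eqref{eq:sum} give
\[
\int(\sqrt{\rho_n}-\sqrt{\pi_n})^2\le\mathrm{KL}(\rho_n\,\|\,\pi_n)\le-\E S^{(n)}=O(h).
\]
By Cauchy--Schwarz and (iii), $\int\chi\,(\rho_n-\pi_n)=O(h^{1/2})$ for polynomially bounded $\chi$. This is the only consequence of (iv) that was used in~\eqref{eq:riemann}.
\end{rmk}

\subsection{Proof of Theorem~\ref{thm:score}}\label{app:score}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
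Keep the definitions of $\ell_k$ and $S_h$, with the exact drift $b$, while $(y_k)$ is now generated with $\widehat b$. The drift in Lemma~\ref{lem:parity} is arbitrary, so~\eqref{eq:sum} still holds, and $\E S_h=O(h)$. Replacing $b$ by $b+g^2\delta$ in $\ell_k$ subtracts exactly
\[
J_k(x,x')=\delta(x')\cdot\big(u+hb(x')\big)+\tfrac12hg^2\|\delta(x')\|^2.
\]
Therefore
\begin{equation}\label{eq:shift}
\Delta_h=S_h-\sum_{k<N}J_k(x_k,x_{k+1})+\sum_{k<N}J_k(y_k,y_{k+1}).
\end{equation}
On a backward step, $u+hb(x')=-hg^2\delta(x')-g\sqrt h\,\zeta_k$ with $x'=y_{k+1}$, so
\[
\E J_k(y_k,y_{k+1})=-\tfrac12hg^2\,\E\|\delta(y_{k+1})\|^2.
\]
For a forward step, note that $J_k(x,x')-\delta(x)\cdot u$ has the form in Lemma~\ref{lem:parity}, with
\[
H(x,x')=g^2\int_0^1\nabla\delta(x+\theta u)\,\rd\theta,\qquad
G(x,x')=\big(\delta\cdot b+\tfrac12g^2\|\delta\|^2\big)(x').
\]
Since $\E[u\mid x_k]=hf(x_k)$ and $f+b=g^2s$, the lemma gives
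\[
\E J_k(x_k,x_{k+1})=hg^2\,\E\big(\nabla\cdot\delta+s\cdot\delta+\tfrac12\|\delta\|^2\big)(x_k)+O(h^2).
\]
Both integrands, including the factor $g^2$, lie in $C^{1,2}$. For them, the argument for~\eqref{eq:riemann} applies with $\widehat Y$ in place of $Y$, and weak order one improves its error to $O(h)$. Furthermore,
\[
\E(\nabla\cdot\delta_t+s_t\cdot\delta_t)(X_t)=\int\nabla\cdot(p_t\delta_t)=0,
\]
because $p_t\delta_t$ and its divergence are integrable. Taking expectations in~\eqref{eq:shift} now yields $\E\Delta_h=-\mathcal E_{\mathrm{score}}(\delta,T)+O(h)$.

Finally, $\E e^{\Delta_h}=\int\Pi(\sfR z)\,\rd z=1$ and $a^+\le e^{a-1}$, so $\E\Delta_h^+\le1/e<\log2$. By Jensen's inequality,
\[
\E[1\wedge e^{\Delta_h}]\ge\exp(\E\Delta_h-\E\Delta_h^+)\ge\tfrac12\exp(\E\Delta_h).\qedhere
\]
\end{proof}

\end{document}
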